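# Quadratic Termination Without Line Searches Costs Less Than One Evaluation in Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for convex functions whose gradient has a known Lipschitz constant. It uses one evaluation of value and gradient per iteration, no line search, and $O(n)$ storage. In exact arithmetic, it generates the conjugate-gradient iterates and terminates on strictly convex quadratics. On the whole class, its worst-case error after $N\ge3$ evaluations is smaller than the dimension-free minimax error for $N-1$ evaluations. In high dimension, its bound is exactly the best possible among deterministic methods that terminate equally early on quadratics and whose first step does not increase the function. The algorithm also has multistep quadratic convergence when the Hessian is positive definite and Lipschitz continuous near the minimizer. A variant that does not know the Lipschitz constant keeps the same termination and attains the minimax error up to a factor $1+o(1)$.

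**Key Words.** Unconstrained minimization, conjugate directions without line searches, quadratic termination, optimized gradient method, exact complexity.

## 1. Introduction

A minimization method that keeps only a few vectors can be judged by two standards: how soon it finishes on a quadratic, and what it guarantees on an arbitrary smooth convex function. The two standards have led to different algorithms. We determine how much of the second must be given up to meet the first.

Let $\mathcal F_L$ be the class of convex functions on $\mathbb R^n$ that have an $L$-Lipschitz gradient and attain their minimum $F^*$. An *evaluation* returns $F(x)$ and $\nabla F(x)$. A *method* is a deterministic rule that evaluates points $x_1,\dots,x_N$, beginning with a given $x_1$, and then returns an answer $a_N$, which need not have been evaluated. Its *risk* is
$$\sup_{F\in\mathcal F_L}\frac{F(a_N)-F^*}{LR^2},$$
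where $R>0$ is the distance from $x_1$ to the nearest minimizer $x^*$. Arithmetic is exact throughout.

The first standard comes from the conjugate-gradient method (Ref. 1). Nazareth (Ref. 2) showed that its termination survives arbitrary nonzero step lengths, with $O(n)$ storage, if a three-term recurrence is combined with a correction vector; see also Dixon (Ref. 3). One evaluation at the start, one for each direction, and one at the corrected point then give the following property.

**(T)** On every strictly convex quadratic in $\mathcal F_L$ whose Hessian has $\nu$ distinct eigenvalues, the minimizer is among the first $\nu+2$ points evaluated.

For the second standard, define
$$\tau^+=\tau+1+\sqrt{1+2\tau},\qquad B(\tau)=\frac1{2\tau+1+\sqrt{1+4\tau}},\qquad \theta_1=2,\quad\theta_{N+1}=\theta_N^+. \tag{1}$$
The optimized gradient method of Kim and Fessler (Ref. 4), which refines that of Nesterov (Ref. 5), has risk at most $B(\theta_N)\sim N^{-2}$. Drori (Ref. 6) proved that no method does better in high dimension. However, the optimized method does not have property (T).

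Several combinations are available. Alternating two methods halves the speed of each. Drori and Taylor (Ref. 7) obtain the bound $B(\theta_N)$ together with the conjugate-gradient iterates, but each iteration needs an exact subspace minimization. The closest work is that of Karimi and Vavasis (Ref. 8), who switch between conjugate and accelerated steps according to a test of progress. Their method spends an additional gradient on each conjugate step, and its worst-case bound is optimal up to a constant factor.

In this paper, one sequence of evaluations serves both purposes. Let
$$T_3=6,\qquad T_{N+1}=T_N^+. \tag{2}$$
Since $\theta_2=3+\sqrt5$ and $\theta_3>9$, we have $\theta_{N-1}<T_N<\theta_N$ for $N\ge3$. We prove the following.

(a) When $L$ is known, an algorithm with $O(n)$ storage and no line search has property (T) and risk at most $B(T_N)$, for all $N\ge3$ at once.

(b) For $n\ge2N+2$, no method with property (T) whose first step does not increase $F$ has smaller risk, whatever its storage. Without the condition on the first step, the risk still exceeds $B(\theta_N)$.

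(c) If the Hessian is positive definite and Lipschitz continuous near $x^*$, the same algorithm either finds $x^*$ or eventually converges quadratically in cycles of at most $n+2$ evaluations. Ref. 2 conjectured convergence of this kind for its own recurrence.

(d) When $L$ is unknown, a variant has property (T) and risk at most $(1+o(1))B(\theta_N)$. The $o(1)$ depends only on the ratio of $L$ to an initial guess.

The main idea is to use the step lengths that Ref. 2 leaves free. On a quadratic, there is a step length, computable before the evaluation, for which a conjugate step improves the worst-case guarantee as much as a step of the optimized method. Estimated gradients choose the directions, but only computed gradients enter the guarantee.

The relations needed are derived in Section 2. Section 3 gives the algorithm, and Section 4 proves the results.

## 2. Basic Relations

Except in Section 4.4, we scale $F$ so that $L=1$. We always take $x_1=0$. With the $i$th evaluation we associate
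$$g_i=\nabla F(x_i),\qquad y_i=x_i-g_i,\qquad v_i=F(x_i)-\tfrac12\|g_i\|^2,$$
and the affine function $\ell_i(w)=v_i+g_i^T(w-y_i)$, called its *cut*. Every $F\in\mathcal F_L$ satisfies (Ref. 5, Theorem 2.1.5)
$$\frac1{2L}\|\nabla F(x')-\nabla F(x)\|^2\le F(x')-F(x)-\nabla F(x)^T(x'-x)\le\frac L2\|x'-x\|^2. \tag{3}$$
Consequently, for all $i$ and $j$,
$$\ell_i(y_j)\le v_j,\qquad \ell_i(x^*)\le F^*\le F(y_j)\le v_j. \tag{4}$$

Let $(y,v)$ denote a pair $(y_i,v_i)$ with the least $v_i$ found so far. Let $\ell$ be a convex combination of cuts, with gradient $p$. For $\tau>0$, put
$$\Phi(\tau,\ell)=\min_w\{\tau\ell(w)+\tfrac12\|w\|^2\}=\tau\ell(0)-\tfrac12\tau^2\|p\|^2 .$$
The minimum is attained at $z=-\tau p$. Taking $w=x^*$ gives
$$\Phi(\tau,\ell)+\tfrac12\|z-x^*\|^2\le\tau F^*+\tfrac12R^2. \tag{5}$$

We say that $\ell$ *certifies* $\tau$ if the slack
$$S(\tau,\ell)=\Phi(\tau,\ell)-\tau v$$
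is nonnegative. This can be checked from computed quantities, and it remains true when $\tau$ or $v$ decreases. By (4) and (5), it implies
$$v-F^*\le R^2/(2\tau),\qquad \|\tau p\|\le2R. \tag{6}$$

The first lemma and its corollary restate the known analysis of the optimized method (Refs. 4, 9). That an orthogonality condition can replace the prescribed evaluation point is the principle of Ref. 7.

**Lemma 2.1.** Let $\ell$ and $\ell_+$ be affine, with gradients $p$ and $g$. For any point $y$ and any $\tau,\psi>0$, put
$$\ell'=\frac{\tau\ell+\psi\ell_+}{\tau+\psi},\qquad u=\frac{\tau y+\psi z}{\tau+\psi},\qquad z=-\tau p. \tag{7}$$
Then
$$\Phi(\tau+\psi,\ell')=\Phi(\tau,\ell)-\tau\ell_+(y)+(\tau+\psi)\ell_+(u)-\tfrac12\psi^2\|g\|^2. \tag{8}$$

**Proof.** The left side equals
$$\tau\ell(0)+\psi\ell_+(0)-\tfrac12\|\tau p+\psi g\|^2=\Phi(\tau,\ell)+\psi\ell_+(z)-\tfrac12\psi^2\|g\|^2 .$$
Also, $\psi\ell_+(z)=(\tau+\psi)\ell_+(u)-\tau\ell_+(y)$. □

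Two choices of $\psi$ will be used. When $\psi^2=2(\tau+\psi)$, we have $\tau+\psi=\tau^+$, and we write $u(\tau)$ for the point $u$ of (7). When $\psi^2=\tau+\psi$, we have $2(\tau+\psi)=1/B(\tau)$, and we write $a(\tau)$ for that point.

**Corollary 2.1.** Suppose that $\ell$ certifies $\tau$.

(i) Let a point $x$ be evaluated, with gradient $g$ and cut $\ell_+$, and suppose that
$$g^T(x-u(\tau))\le0. \tag{9}$$
Then $\ell'$, formed with $\psi=\tau^+-\tau$, certifies $\tau^+$. The new slack is at least $S(\tau,\ell)+\tau Q$, where $Q=v-\ell_+(y)\ge0$ is formed with the old pair $(y,v)$.

(ii) $F(a(\tau))-F^*\le B(\tau)R^2$.

**Proof.** We have $\ell_+(u)=F(x)+\frac12\|g\|^2+g^T(u-x)$. In case (i), relation (8) therefore gives
$$\Phi(\tau^+,\ell')\ge S(\tau,\ell)+\tau Q+\tau^+\big(F(x)-\tfrac12\|g\|^2\big).$$
The last bracket is at least the new value of $v$, and $Q\ge0$ by (4).

For (ii), let $\ell_+$ be the cut that an evaluation at $x=a(\tau)$ would give. Then (8) yields $\Phi(\tau+\psi,\ell')\ge(\tau+\psi)F(x)$, and (5) completes the proof. □

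The next lemma shows that a suitable first step earns a surplus on every quadratic.

**Lemma 2.2.** Let $x_2=-2g_1$ and $\ell=(\ell_1+\ell_2)/2$. Then $F(x_2)\le F(x_1)$, and $\ell$ certifies $4$. If $F$ is quadratic, $\ell$ certifies $6$.

**Proof.** The first assertion follows from (3). Next,
$$\ell_1(0)=v_1+\|g_1\|^2,\qquad \ell_2(0)=v_2+2g_1^Tg_2+\|g_2\|^2 .$$
With $p=(g_1+g_2)/2$, this gives
$$\ell(0)=\tfrac12(v_1+v_2)+2\|p\|^2\ge v+2\|p\|^2 .$$
For a quadratic, $F(x_1)-F(x_2)=2p^Tg_1$. Hence
$$v_1-v_2=2p^Tg_1+p^T(g_2-g_1)=2\|p\|^2,$$
so that $\ell(0)=v_2+3\|p\|^2$. □

We now define a *cycle* of conjugate steps. It opens with an evaluation at a point $\hat x_1$, and sets $r_1=\nabla F(\hat x_1)$ and $d_1=-r_1$. Its $j$th step chooses $\lambda_j\ne0$, makes one evaluation at $\hat x_j+\lambda_jd_j$, and computes
$$\begin{aligned}
q_j&=\big(\nabla F(\hat x_j+\lambda_jd_j)-r_j\big)/\lambda_j,& \alpha_j&=\|r_j\|^2/d_j^Tq_j,\\
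\hat x_{j+1}&=\hat x_j+\alpha_jd_j,& r_{j+1}&=r_j+\alpha_jq_j,\\
d_{j+1}&=-r_{j+1}+\big(\|r_{j+1}\|^2/\|r_j\|^2\big)d_j .
\end{aligned}\tag{10}$$
If $d_j^Tq_j\le0$, the cycle ends at once. Otherwise, when $r_{j+1}=0$ or $j=n$, it closes with an evaluation at $\hat x_{j+1}$. A cycle thus uses at most $n+2$ evaluations.

For any point $u$, define
$$\lambda_j(u)=r_j^T(\hat x_j-u)/\|r_j\|^2. \tag{11}$$
The following lemma links the cycle to Corollary 2.1.

**Lemma 2.3.** Let $F$ be a quadratic with positive-definite Hessian $A$. Let $x_1=\hat x_1=0$ and $x_{j+1}=\hat x_j+\lambda_jd_j$. Then $\hat x_j,r_j,d_j$ are the iterates, gradients, and directions of the conjugate-gradient method. Let $K_j$ be the span of $r_1,\dots,r_j$, with $K_0=\{0\}$. Then $x_j\in K_{j-1}$ and $g_j\in K_j$, and every $u\in K_j$ satisfies
$$g_{j+1}^T(x_{j+1}-u)=\big(\lambda_j-\lambda_j(u)\big)\big(\lambda_j-\alpha_j\big)\|r_j\|^2/\alpha_j. \tag{12}$$
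If $\|A\|\le1$ and $\lambda_j=\max\{1,\lambda_j(u)\}$, this quantity is nonpositive.

**Proof.** If $r_j=\nabla F(\hat x_j)$, then $q_j=Ad_j$ and $r_{j+1}=\nabla F(\hat x_{j+1})$. By induction, (10) is the usual conjugate-gradient recurrence. We may therefore use its standard properties (Ref. 1): $d_1,\dots,d_j$ span $K_j$, both $r_j$ and $Ad_j$ are orthogonal to $K_{j-1}$, and $r_j^Td_j=-\|r_j\|^2$. In particular, $x_{j+1}\in K_j$ and
$$g_{j+1}=r_j+\lambda_jAd_j=(1-\lambda_j/\alpha_j)r_j+(\lambda_j/\alpha_j)r_{j+1}\in K_{j+1}. \tag{13}$$

Write $u=\hat x_j+td_j+k$ with $k\in K_{j-1}$. Multiplication by $r_j^T$ shows that $t=\lambda_j(u)$. By (13),
$$g_{j+1}^Tk=0,\qquad g_{j+1}^Td_j=(\lambda_j-\alpha_j)\|r_j\|^2/\alpha_j,$$
which proves (12).

Finally, $r_j+d_j$ is conjugate to $d_j$, so $d_j^TAd_j\le r_j^TAr_j$. Hence $\alpha_j\ge1$ when $\|A\|\le1$. For the stated step, either $\lambda_j=\lambda_j(u)$ or $\lambda_j(u)<\lambda_j=1\le\alpha_j$. □

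## 3. Implementation

Extend (2) by $T_2=6-2\sqrt3$, so that $T_2^+=T_3$ and $T_2<4$. Below, $N$ is the number of evaluations made so far. The pair $(y,v)$ is updated after every evaluation. If a zero gradient is found, the algorithm stops and returns that point.

**Step 1.** Open the first cycle at $x_1$, and take its first step with $\lambda_1=2$. Set $N=2$ and $\ell=(\ell_1+\ell_2)/2$.

**Step 2.** Find the largest integer $J$, with $N\le J\le N+2n+4$, such that some convex combination of $\ell$, $\ell_1$, and $\ell_N$ certifies $T_J$. Replace $\ell$ by such a combination. If $J=N$, abandon the current cycle and go to Step 4.

**Step 3.** If no cycle is under way, open one by evaluating $y$. Otherwise, make the next evaluation of the current cycle. In the first cycle, use
$$\lambda_j=\max\{1,\lambda_j(u(T_{N+1}))\};$$
in later cycles, use $\lambda_j=1$. Set $N\leftarrow N+1$ and go to Step 2.

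**Step 4.** Evaluate $u(T_N)$, and replace $\ell$ by the function $\ell'$ of Corollary 2.1(i). Set $N\leftarrow N+1$. If $\ell$ certifies $T_{N+2n+4}$, go to Step 3. Otherwise, repeat Step 4.

The answer after $N$ evaluations is $a_N=a(T_N)$.

**Remark 3.1.** An affine function is stored as one vector and one scalar, so the algorithm keeps a fixed number of vectors. In Step 2, each value of $J$ is tested by maximizing a concave quadratic over a triangle. This takes $O(1)$ operations once six inner products are known. Storage and work per evaluation are therefore $O(n)$.

**Remark 3.2.** Step 3 is executed only when the guarantee required after the next evaluation has already been secured. A conjugate step that turns out to be useless therefore does no harm. Switching according to a test of progress is as in Ref. 8, and improving a certificate from observed data is as in Ref. 10.

## 4. Results

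### 4.1. Termination and Worst-Case Bound

**Theorem 4.1.** Let $F\in\mathcal F_L$, with $L$ known. The algorithm satisfies $F(x_2)\le F(x_1)$ and
$$F(a_N)-F^*\le B(T_N)LR^2\qquad\text{for all }N\ge3 .$$
If $F$ is a strictly convex quadratic then, until the algorithm stops, the point $\hat x_{j+1}$ available after $j+1$ evaluations is the result of $j$ conjugate-gradient steps. The algorithm has property (T).

**Proof.** We claim that, after $N\ge2$ evaluations, $\ell$ certifies $T_N$. For $N=2$, this follows from Lemma 2.2. Step 2 is then well defined and preserves the claim. Step 3 is entered only when $\ell$ already certifies $T_{N+1}$. In Step 4, condition (9) holds trivially, and Corollary 2.1(i) applies. This proves the claim, and Corollary 2.1(ii) gives the bound.

Now let $F$ be a strictly convex quadratic. We show that Step 2 always finds $J\ge N+1$. For $N=2$, this is Lemma 2.2. Suppose that it holds after $N$ evaluations, all in the first cycle, and that another step of (10) is due. By Lemma 2.3, both $y$ and $p$ lie in $K_N$, and hence so does $u(T_{N+1})$. The same lemma shows that the chosen step satisfies (9) with $\tau=T_{N+1}$. By Corollary 2.1(i), a combination of $\ell$ and $\ell_{N+1}$ certifies $T_{N+2}$, which completes the induction.

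Thus the first cycle is never abandoned. After at most $\nu$ steps it has $r_{j+1}=0$, and its closing evaluation is at the minimizer. □

### 4.2. Optimality of the Bound

Call a quadratic *spherical* if its Hessian is a positive multiple of the identity. A method with property (T) evaluates the minimizer of every spherical quadratic in $\mathcal F_L$ within three evaluations. This special case already forces the whole loss in Theorem 4.1.

**Theorem 4.2.** Let $N\ge3$ and $n\ge2N+2$. Consider any deterministic method, with unlimited storage.

(i) Suppose that, on every spherical quadratic in $\mathcal F_L$, it satisfies $F(x_2)\le F(x_1)$ and evaluates the minimizer within three evaluations. Then its risk after $N$ evaluations is at least $B(T_N)$.

(ii) Suppose only that it evaluates the minimizer of every such quadratic within $N$ evaluations. Then its risk after $N$ evaluations is greater than $B(\theta_N)$.

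The proof uses a version of Drori's construction (Ref. 6) that starts from a given history. Bounds of this kind were developed in Ref. 10. A *history* consists of points $x_1,\dots,x_k$ requested in turn by the method, with a reported value and gradient at each. It is *consistent* if $\ell_i(y_j)\le v_j$ for all $i,j\le k$.

**Lemma 4.1.** Take a consistent history of length $k\le N$, with $n\ge2N+2$. Suppose that a point $\bar w$ and numbers $c$, $b>0$, $\tau_k>0$ satisfy
$$\ell_j(\bar w)\le c,\qquad v_j\ge c+b\quad(j\le k),\qquad \|\bar w\|^2\le2\tau_kb .$$
Put $\tau_{i+1}=\tau_i^+$. Then the risk after $N$ evaluations is at least $B(\tau_N)$.

**Proof.** Let $\psi_i=\tau_{i+1}-\tau_i$ for $k\le i<N$, and let $\psi_N>1$ solve $\psi_N^2=\tau_N+\psi_N$. Define positive numbers by
$$b_k=b,\qquad \gamma_i^2=b_i/\psi_i,\qquad b_{i+1}=b_i-\gamma_i^2 .$$
For $i<N$, the relation $\psi_i^2=2\tau_{i+1}$ gives
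$$2\tau_ib_i+b_i^2/\gamma_i^2=b_i(2\tau_i+\psi_i)=2\tau_{i+1}b_{i+1}. \tag{14}$$

Denote the answer by $x_{N+1}$. For $i=k,\dots,N$, after the method has chosen $x_{i+1}$, take a unit vector $e_i$ orthogonal to
$$\bar w,\quad g_1,\dots,g_k,\quad x_2,\dots,x_{i+1},\quad e_k,\dots,e_{i-1}.$$
These are at most $2N+1$ conditions. Put
$$h_i(w)=c+b_i+\gamma_ie_i^Tw,\qquad H_i=\max\{c,\ell_1,\dots,\ell_k,h_k,\dots,h_i\},$$
$$F_i(x)=\min_w\{H_i(w)+\tfrac12\|w-x\|^2\}.$$
This Moreau envelope is convex with 1-Lipschitz gradient. Its gradient is $x-w$, where the minimizing point $w$ is characterized by $x-w\in\partial H_i(w)$. For $i<N$, report the value and gradient of $F_i$ at $x_{i+1}$.

We check that all reports agree with $F=F_N$. For $j\le k$, we have $h_i(y_j)=c+b_i\le v_j$. Hence $H_N(y_j)=\ell_j(y_j)=v_j$ and $g_j\in\partial H_N(y_j)$, as required.

For $k\le i<N$, let $w$ be the minimizing point for $F_i(x_{i+1})$. Then $x_{i+1}-w$ is a convex combination of the gradients of the pieces of $H_i$. Thus $e_i^Tw\ge-\gamma_i$, and $e_l^Tw=0$ for $l>i$. It follows that
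$$H_i(w)\ge h_i(w)\ge c+b_{i+1}\ge h_l(w)\qquad(l>i).$$
So $H_N(w)=H_i(w)$. Since $H_N\ge H_i$, the point $w$ is also minimizing for $F_N(x_{i+1})$, with the same value.

Both $H_N$ and $F$ take their least value $c$ at $\bar w-\sum_{i=k}^N(b_i/\gamma_i)e_i$. By (14),
$$R^2\le b_N(2\tau_N+\psi_N)=b_N\psi_N(2\psi_N-1).$$
Since $H_N\ge h_N$ and $e_N^Tx_{N+1}=0$,
$$F(x_{N+1})-c\ge b_N-\tfrac12\gamma_N^2=\frac{b_N(2\psi_N-1)}{2\psi_N}\ge\frac{R^2}{2\psi_N^2}=B(\tau_N)R^2.\qquad\square$$

**Proof of Theorem 4.2.** Fix a unit vector $e$, and run the method on
$$G_\epsilon(x)=e^Tx-\tfrac12+\tfrac12\epsilon\|x\|^2,\qquad0<\epsilon\le1,$$
whose minimizer is $-e/\epsilon$. Let $\epsilon\to0$ along a sequence on which each of $x_1,\dots,x_N$ either converges or diverges in norm. If $x_i$ converges, the coefficients of $\ell_i$ tend to those of $w\mapsto e^Tw$. Also, $v_i$ and $e^Ty_i$ both tend to $\lim e^Tx_i-1$.

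Suppose that, for some $k\ge2$ and $s>0$, the points $x_i$ with $i<k$ converge and have $\lim v_i>-s$. We keep the first $k-1$ reports, which are consistent by (4), and alter the $k$th. Any affine function can be made the cut $\ell_k$ by a suitable report at $x_k$. There are two cases.

*Case A: $\|x_k\|\to\infty$.* Take
$$\ell_k(w)=2x_k^Tw/\|x_k\|-C,\qquad \bar w=-2se.$$
Fix $C$ so large that $\ell_k\le-2s$ at $\bar w$ and at the bounded points $y_i$, $i<k$. Then $v_k=2\|x_k\|-4-C$, while $\ell_i(y_k)\le(1+o(1))\|x_k\|$ for $i<k$. The history is therefore consistent for small $\epsilon$. Lemma 4.1 applies with $c=-2s+o(1)$, $b=s+o(1)$, and
$$\tau_k=2s+o(1). \tag{15}$$

*Case B: $x_k$ converges, and $t=-\lim e^Tx_k>s+\delta$ for some $\delta>0$.* Let $e'$ be a unit vector orthogonal to $e,x_2,\dots,x_k$. Put
$$\beta=\delta/(\delta+2),\qquad\gamma=\sqrt{\beta(\delta-\beta)},\qquad \ell_k(w)=-s-\beta(e^Tw+s)+\gamma e'^Tw .$$
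For $i<k$ and small $\epsilon$, we have $\ell_k(y_i)<-s<v_i$. Since $y_k=x_k+\beta e-\gamma e'$,
$$v_k\to-s+\beta(t-s-\delta)>-s,\qquad \ell_i(y_k)\to\beta-t<-s .$$
The history is again consistent. Take
$$\bar w=-s(1+\beta)\big(e+(\beta/\gamma)e'\big).$$
At this point, the values of all $k$ cuts tend to $-s(1+\beta)$, and $\|\bar w\|^2=2s^2(1+\beta)$. Lemma 4.1 applies with $c=-s(1+\beta)+o(1)$, $b=s\beta+o(1)$, and
$$\tau_k=s(1+1/\beta)+o(1)=2s(1+1/\delta)+o(1). \tag{16}$$

To prove (i), note that the first report, and hence $x_2$, is independent of $\epsilon$. The condition $G_1(x_2)\le G_1(0)$ gives $e^Tx_2\ge-2$, so $\lim v_i\ge-3$ for $i=1,2$. For small $\epsilon$, termination forces $x_3=-e/\epsilon$. Case A applies with $k=3$ and any $s>3$. Letting $s\downarrow3$ in (15) gives the bound $B(T_N)$.

To prove (ii), let $k$ be the first index for which $x_k$ diverges or $\lim v_k<-\theta_k/2$. Termination ensures that $k\le N$ exists, and $k\ge2$ because $v_1=-1$. Any $s>\theta_{k-1}/2$ is admissible.

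If $x_k$ diverges, (15) gives $\tau_k<\theta_k$ for a suitable $s$ and small $\epsilon$. Otherwise, put $\psi=\theta_k-\theta_{k-1}$ and $\delta_0=\psi/2-1>0$. Then
$$t>\tfrac12\theta_{k-1}+\delta_0,\qquad \theta_{k-1}(1+1/\delta_0)=\theta_k,$$
where the equality follows from $\psi^2=2\theta_k$. Choose $\delta$ slightly above $\delta_0$, and then $s$ sufficiently close to $\theta_{k-1}/2$. Case B and (16) again give $\tau_k<\theta_k$.

The map $\tau\mapsto\tau^+$ is strictly increasing, and $B$ is strictly decreasing. The risk therefore exceeds $B(\theta_N)$. □

Table 1 lists some values computed from (1) and (2).

**Table 1.** Reciprocal of the least risk, $n\ge2N+2$.

| $N$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| All methods | 26.53 | 39.09 | 53.80 | 159.07 |
| Methods with (T) and $F(x_2)\le F(x_1)$ | 18.00 | 28.80 | 41.78 | 138.57 |

### 4.3. Local Convergence

The next theorem shows that conjugate steps eventually take over on nonquadratic functions as well.

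**Theorem 4.3.** Let $F\in\mathcal F_L$ have a positive-definite, Lipschitz continuous Hessian near $x^*$. Then one of the following holds.

(i) The algorithm stops at $x^*$, or $y=x^*$, after finitely many evaluations.

(ii) Step 4 is executed only finitely often. The opening points $w_1,w_2,\dots$ of the cycles converge to $x^*$, and eventually $\|w_{i+1}-x^*\|\le C\|w_i-x^*\|^2$ for a constant $C$.

If $F$ is quadratic near $x^*$, then (i) holds.

**Proof.** Suppose that (i) fails. Constants may depend on $F$, $n$, and $R$. We have $T_N\sim N^2/2$ by (1), and $F$ grows quadratically near $x^*$. Hence (4) and (6) give $\|y-x^*\|=O(1/N)$. The proof has three parts.

*A complete cycle squares the error.* We follow the comparison argument of Cohen (Ref. 11). Let a cycle other than the first open at a small distance $\eta$ from $x^*$, and suppose that it is not abandoned. Put $A=\nabla^2F(x^*)$. Let $\bar x_j,\bar r_j,\bar d_j$ be the conjugate-gradient sequence for $\frac12(x-x^*)^TA(x-x^*)$ from the same point. The norms of $\bar x_j-x^*$, $\bar r_j$, and $\bar d_j$ are comparable and are $O(\eta)$. Also, $\|\bar r_{j+1}\|=O(\|\bar r_j\|)$, and $\bar r_j=0$ for some $j\le n+1$.

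Suppose that $(\hat x_j,r_j,d_j)$ differs from the barred triple by $O(\eta^2)$, as it does for $j=1$. Let $C_j$ be a large constant. If $\|\bar r_j\|\le C_j\eta^2$, the next point evaluated, which is $\hat x_j+d_j$ or $\hat x_j$, lies within $O(\eta^2)$ of $x^*$.

Otherwise, $j\le n$, $r_j\ne0$, and
$$q_j=\nabla F(\hat x_j+d_j)-r_j=A\bar d_j+O(\eta^2).$$
For $C_j$ large enough, it follows that $d_j^Tq_j>0$. The two scalar coefficients in (10) then differ from their bounded exact counterparts by $O(\eta^2/\|\bar r_j\|)$. They multiply vectors of size $O(\|\bar r_j\|)$, so the comparison holds for $j+1$.

Thus the cycle evaluates some point within $O(\eta^2)$ of $x^*$. From then on, $v-F^*=O(\eta^4)$, and so $\|y-x^*\|=O(\eta^2)$.

*Step 4 cannot repeat indefinitely.* Suppose that it does. By Corollary 2.1(i), the slack $S(T_N,\ell)$ is nondecreasing. For $\tau>T_N$, relation (6) gives
$$(T_N/\tau)\,S(\tau,\ell)\ge S(T_N,\ell)-2R^2(\tau/T_N-1).$$
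Since $T_{N+2n+4}/T_N\to1$, a positive slack would eventually cause an exit from Step 4. Hence $Q=0$ at every repetition.

The new gradient $g$ tends to zero. Indeed, $(T_{N+1}-T_N)g$ is the difference of two successive vectors $T_Np$, and so has norm at most $4R$. For large $N$, the function $G(w)=F(w)-g^Tw$ therefore has a unique minimizer, namely the new point $x$. Write $(y,v)=(y_i,v_i)$. The upper bound in (3), applied to $G$, gives
$$G(y+g)\le G(x_i)-\tfrac12\|g_i-g\|^2=G(x)+Q .$$
So $Q=0$ implies $x-g=y$, and the new pair equals $(y,v)$. Then $v$ is eventually constant, and (6) forces $y=x^*$. This contradicts the failure of (i).

*A late exit from Step 4 is permanent.* Call evaluation $N$ *sharp* if $\|x_N-x^*\|\le N^{-3}$. For a sharp evaluation, take $\tau=T_{N+2n+4}$, so that $\tau\|g_N\|=O(1/N)$. The combination $(\ell_1+(\tau-1)\ell_N)/\tau$ has slack at least
$$\|g_1\|^2-\tau\|g_N\|\,\|y_N\|-\tfrac12\big(\|g_1\|+\tau\|g_N\|\big)^2,$$
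which is positive for large $N$. After a late sharp evaluation in Step 3, Step 2 therefore finds $J=N+2n+4$. Since $J$ cannot decrease while Steps 2 and 3 alternate, the current cycle and the next one are both completed. By the first part, the next cycle evaluates a point within $O(N^{-6})$ of $x^*$, and this evaluation is again sharp. By induction, Step 4 is never reentered.

An exit from Step 4 at a large index $N$ guarantees two complete cycles. The first opens at distance $O(1/N)$ from $x^*$. The second therefore evaluates a point at distance $O(N^{-4})$, which is sharp.

It follows that Step 4 is executed only finitely often, and the first part gives (ii). If $F$ were quadratic near $x^*$, a late cycle would be exact and would evaluate $x^*$, contrary to the failure of (i). □

### 4.4. Unknown Lipschitz Constant

The conjugate-gradient method needs no value of $L$. We can also dispense with it, losing only in the lower-order terms of the bound. Backtracking versions of the optimized method are studied in Ref. 12. The variant below instead tests its estimate of $L$ once in each block of iterations.

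**Theorem 4.4.** There is a method with $O(n)$ storage and no line search, whose only parameter is an arbitrary $M_1>0$, with the following properties. On every strictly convex quadratic with $\nu$ distinct eigenvalues, it generates the conjugate-gradient iterates and evaluates the minimizer within $\nu+2$ evaluations. For every $L$ and every $F\in\mathcal F_L$,
$$F(a_N)-F^*\le(1+o(1))LR^2/N^2\qquad(N\to\infty),$$
where the $o(1)$ depends only on $L/M_1$.

**Proof.** We first describe the method, which stops whenever it finds a zero gradient. Replace the cuts by the tangent planes $F(x_i)+g_i^T(w-x_i)$. The method keeps a *base* $(a,\tau,\ell)$, where $a$ is an evaluated point, $\ell$ is a convex combination of tangent planes, and
$$F(a)\le\ell(0)-\tfrac12\tau\|\nabla\ell\|^2. \tag{17}$$
Initially, $a=x_1$, $\tau=0$, and $\ell$ is the first tangent plane. The answer is always the current $a$. Relation (5) now holds by convexity alone, so $F(a)-F^*\le R^2/(2\tau)$ whenever $\tau>0$.

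Block $b=1,2,\dots$ uses an estimate $M=M_b$ and works on a copy of the base. For an evaluated point $x$ with gradient $g$, its pair is now
$$(y,v)=\big(x-g/M,\;F(x)-\|g\|^2/(2M)\big).$$
Start with the pair of $a$. Since $v<F(a)$, we may increase $\tau$ slightly, and mix the latest tangent plane into $\ell$ with a small positive weight, while keeping $\Phi(\tau,\ell)\ge\tau v$. We do both.

Next, repeat the following *ordinary step* $b$ times. Let $\psi>0$ solve $M\psi^2=2\tau+\psi$, and form the target $u$ of (7). Evaluate a point $x$ such that $g^T(x-u)\le0$. Replace $\tau$ by $\tau+\psi$, replace $\ell$ by $\ell'$, and replace $(y,v)$ by the pair of $x$.

Finish the block with one such evaluation $x$ for the target $u=y$. If $(x,\tau,\ell)$ satisfies (17), the block *succeeds*: this triple becomes the base, and $M_{b+1}=M\exp(-1/b)$. Otherwise, the old base is kept, and $M_{b+1}=M\exp(1/\sqrt b)$.

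The points $x$ are at first taken from a single cycle (10), opened at $x_1$, with $\lambda_j=\lambda_j(u)$. The cycle continues across blocks. If $\lambda_j(u)=0$, or $g^T(x-u)>0$, or the cycle ends, we restart the current block and use $x=u$ from then on. A closing evaluation is made as soon as it is due. The restart occurs at most once.

Let $F$ be a strictly convex quadratic. At the $j$th step, $-u$ is a vector of $K_{j-1}$ plus a positive multiple of $g_j$. We have $\hat x_j\in K_{j-1}$, and $r_j^Tg_j\ne0$ by (13), or directly when $j=1$. Hence $\lambda_j(u)\ne0$, and (12) gives $g^T(x-u)=0$. The cycle therefore runs to the minimizer, whether or not the blocks succeed.

Now let $F\in\mathcal F_L$. We show that every completed block with $M\ge L$ succeeds. Relation (3), with $M$ in place of $L$, gives $v-\ell_+(y)\ge\|g\|^2/(2M)$ for the new tangent plane $\ell_+$. Also, $\ell_+(u)\ge F(x)$. If $\Phi(\tau,\ell)\ge\tau v$, then (8) yields
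$$\Phi(\tau+\psi,\ell')\ge(\tau+\psi)F(x)+\tfrac12(\tau/M-\psi^2)\|g\|^2=(\tau+\psi)\big(F(x)-\|g\|^2/(2M)\big).$$
So the inequality $\Phi\ge\tau v$ persists. At the last evaluation, convexity and (3) give $F(x)\le F(y)\le v$, which is (17).

Thus $M_b$ increases only when $M_b<L$. It follows that $M_b\le\max\{M_1,3L\}$. Since $\sum1/b$ diverges and $1/\sqrt b\to0$, it also follows that $M_b\le(1+o(1))L$. If $f$ of the first $b$ blocks fail, then
$$f/\sqrt b\le\log(M_{b+1}/M_1)+1+\log b,$$
so $f=O(\sqrt b\log b)$. All of these estimates depend only on $L/M_1$.

After $N$ evaluations, $(1+o(1))\sqrt{2N}$ blocks are complete. Hence all but $o(N)$ evaluations are ordinary steps of successful blocks with $M\le(1+o(1))L$. Each such step increases $\sqrt\tau$ by
$$\frac{\psi}{\sqrt{\tau+\psi}+\sqrt\tau}\ge\frac{\psi}{\sqrt{2(2\tau+\psi)}}=\frac1{\sqrt{2M}} .$$
The base therefore has $\tau\ge(1-o(1))N^2/(2L)$, which proves the bound. □

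## 5. Conclusions

In high dimension, property (T) and exact minimax optimality cannot hold together. When $L$ is known, however, they are separated by less than one evaluation over an entire run. Among methods whose first step does not increase the function, the least risk compatible with (T) is exactly $B(T_N)$. The whole loss is already forced by spherical quadratics. Termination on all other strictly convex quadratics, the restriction to $O(n)$ storage, and local multistep quadratic convergence add nothing to it.

The results have three limitations. The guaranteed answer $a_N$ and the conjugate-gradient iterate $\hat x_N$ are in general different points. We have not determined the exact risk when the first step may increase $F$, or the corresponding risk for strongly convex classes. Finally, we have made no numerical tests, and the effect of rounding errors on the estimated gradients $r_j$ remains to be studied.

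## References

1. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
2. NAZARETH, L., *A Conjugate Direction Algorithm Without Line Searches*, Journal of Optimization Theory and Applications, Vol. 23, pp. 373–387, 1977.
3. DIXON, L. C. W., *Conjugate Gradient Algorithms: Quadratic Termination Without Linear Searches*, Journal of the Institute of Mathematics and its Applications, Vol. 15, pp. 9–18, 1975.
4. KIM, D., and FESSLER, J. A., *Optimized First-Order Methods for Smooth Convex Minimization*, Mathematical Programming, Vol. 159, pp. 81–107, 2016.
5. NESTEROV, Y., *Introductory Lectures on Convex Optimization*, Kluwer Academic Publishers, Boston, Massachusetts, 2004.
6. DRORI, Y., *The Exact Information-Based Complexity of Smooth Convex Minimization*, Journal of Complexity, Vol. 39, pp. 1–16, 2017.
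7. DRORI, Y., and TAYLOR, A. B., *Efficient First-Order Methods for Convex Minimization: A Constructive Approach*, Mathematical Programming, Vol. 184, pp. 183–220, 2020.
8. KARIMI, S., and VAVASIS, S. A., *Nonlinear Conjugate Gradient for Smooth Convex Functions*, Mathematical Programming Computation, Vol. 16, 2024.
9. PARK, C., PARK, J., and RYU, E. K., *Factor-$\sqrt2$ Acceleration of Accelerated Gradient Methods*, Applied Mathematics and Optimization, Vol. 88, 2023.
10. GRIMMER, B., SHU, K., and WANG, A. L., *Beyond Minimax Optimality: A Subgame Perfect Gradient Method*, arXiv preprint, 2024.
11. COHEN, A. I., *Rate of Convergence of Several Conjugate Gradient Algorithms*, SIAM Journal on Numerical Analysis, Vol. 9, pp. 248–259, 1972.
12. PARK, C., and RYU, E. K., *Optimal First-Order Algorithms as a Function of Inequalities*, Journal of Machine Learning Research, Vol. 25, 2024.
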